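# From kinks to investors' types: The fastest rate of demixing the weight function in a biased sample of prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the pricing kernel model studied by Ritov and Härdle, a biased sample of $n$ prices is used to estimate the density $f$ of the investors' types. We ask how fast this can be done when the known family of utility functions is as favorable as possible. We assume that prices are bounded, that $f$ has Hölder smoothness $s$, and that $f$, the known risk neutral density and the marginal utilities lie between fixed positive constants. For risk averse investors, the best $L_1$ minimax rate over families that may depend on $n$ is $n^{-s/\min(2s+3,\,s+4)}$. One fixed family attains it up to a power of $\log n$. Hence prices can give a faster rate than directly observed types if $s>3$, and a rate faster than $n^{-1/2}$ if $s>4$. We also find the best rate when the derivatives of the inverse utilities have bounded $r$-variation, for each $1\le r\le\infty$.

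*Key Words and Phrases:* Mixture distribution. Inverse problem. Risk aversion. Empirical pricing kernel. Nonregular estimation. Minimax rate.

*AMS subject classification:* 62C20, 62G07, 62G20, 62P05.

*JEL subject classifications:* C14, D81.

## 1 Introduction

Biased sampling replaces a density $q$ by the density proportional to $qw$, where $w$ is a weight function. See Vardi (1985) for known weights, and Gilbert, Lele and Vardi (1999) for weights with an unknown parameter. In the empirical pricing kernel (EPK) model of Detlefsen, Härdle and Moro (2007), $q$ is the risk neutral density and $1/w$ is the marginal utility of the market. Investors of type $\xi$ have a known inverse utility function $g(\cdot;\xi)$, the types have an unknown density $f$, and prices are drawn from

$$p_f=\frac{q\,w_f}{\int q\,w_f},\qquad w_f=\psi_f'\circ\psi_f^{-1},\qquad \psi_f(u)=\int g(u;\xi)f(\xi)\,d\xi. \tag{1}$$

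Ritov and Härdle (2007), hereafter RH, showed that the difficulty of estimating $f$ depends drastically on $g$. It can be impossible, or possible only at a rate slower than any power of $n$. In their most favorable example investors switch between two utilities, and $f$ is estimated at the rate of a derivative of $p_f$.

Our question is how favorable $g$ can be. For an ordinary mixture $\int p(x\mid\xi)f(\xi)\,d\xi$ the answer is immediate. The data can be simulated from a sample of types, so nothing is better than observing the types. For $f$ of smoothness $s$ this gives the rate $n^{-s/(2s+1)}$ (Bretagnolle and Huber, 1979). In (1), however, a price is not generated by a single investor, and the argument fails.

We show that its conclusion fails too. Under the boundedness assumptions of Section 2, and for $L_1$ loss:

(i) For risk averse investors, the best rate over families that may depend on $n$ is $n^{-s/(2s+3)}$ if $s\le1$, and $n^{-s/(s+4)}$ if $s\ge1$.

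(ii) If only the $r$-variation of $\partial g/\partial u$ is bounded, the best rate is $n^{-s/\kappa}$, with $\kappa$ given in (3). At $r=\infty$ it is $n^{-s}$.

(iii) One risk averse family attains the rate in (i) for all $n$ and $s$, up to a logarithmic factor. For $s>1$, every fixed risk averse family loses a factor tending to infinity.

The reason is that $f$ enters $w_f$ twice. It changes the height of the graph through $\psi_f'$, and moves it sideways through $\psi_f^{-1}$. If many investors have a kink at the same utility level, the price density has a jump, and its position is a linear functional of $f$. Many jumps give many functionals, but then each jump is small and hard to locate. The exponent $s/(s+4)$ balances these effects.

The ingredients have precedents. A jump of a density can be located with error of order $1/n$; see Chernoff and Rubin (1956) and Ibragimov and Has'minskii (1981). Nonparametric rates faster than $n^{-1/2}$ occur in boundary estimation, where the unknown curve is itself the discontinuity (Korostelev and Tsybakov, 1993). The advantage of modulating position or phase rather than amplitude goes back to Shannon (1949) and Kotel'nikov (1959). Our second construction uses periodic functions of random projections, an idea of Rahimi and Recht (2007) and Boufounos (2012); the latter also ties the accuracy to metric entropy. Inverse functions are also averaged in one dimensional Wasserstein barycenters. Werenski et al. (2022) estimate finitely many barycentric weights from samples, with error bounds slower than $n^{-1/2}$. We know of no earlier result on (1) that beats the direct sampling rate, or that determines the best rate over a class of utility families.

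Section 2 lists the assumptions. Section 3 states the rates and constructs the families that attain them. The lower bounds are proved in Appendix A.

## 2 EPK: Model and assumptions

Prices, types and utility levels range over $[0,1]$. The observations $X_1,\dots,X_n$ are i.i.d. from (1). Fix $s>0$, $L>1$ and $Q\ge1$.

**A1.** The density $q$ is known, and $1/Q\le q\le Q$.

**A2.** $g(u;\xi)=\int_0^uk(v,\xi)\,dv$, where $k$ is a known Borel function with $1\le k\le2$.

**A3.** $f$ belongs to the class $\mathcal F$ of densities with $1/2\le f\le2$ and Hölder norm of order $s$ at most $L$.

The Hölder norm is the largest supremum norm of the derivatives of orders $0,\dots,\lceil s\rceil-1$, plus the Hölder constant of the last one with exponent $s-\lceil s\rceil+1$. By Kolmogorov and Tikhomirov (1959), $\mathcal F$ contains an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-1/s})$ elements. Throughout, $c$ and $C$ are positive constants that depend only on $s,L,Q$ and the index $r$ below, unless stated otherwise.

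We use the version $\psi_f'(u)=\int k(u,\xi)f(\xi)\,d\xi\in[1,2]$. The market utility $U_f=\psi_f^{-1}$ is defined on $[0,\psi_f(1)]\supseteq[0,1]$. Write $Z_f=\int qw_f\in[1,2]$ and $\rho_f=p_f/q=w_f/Z_f$. If $\|\cdot\|_q$ is the norm of $L_2(q)$, then $|Z_f-Z_{\tilde f}|\le\|w_f-w_{\tilde f}\|_q$, and hence

$$\|\rho_f-\rho_{\tilde f}\|_q\le3\|w_f-w_{\tilde f}\|_q. \tag{2}$$

The $r$-variation of a function $b$ is $V_r(b)=\sup\{\sum_l|b(t_{l+1})-b(t_l)|^r\}^{1/r}$, the supremum being over finite increasing sequences. We let $V_\infty(b)$ be its oscillation. Let $\mathcal G_r$ be the set of families satisfying A2 with $V_r\{k(\cdot,\xi)\}\le1$ for every $\xi$. These sets increase with $r$, and $\mathcal G_\infty$ requires only A2. A family is *risk averse* if every $k(\cdot,\xi)$ is nondecreasing, so that every utility is concave. Such a family belongs to $\mathcal G_1$.

The minimax risk of demixing is

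$$R_n(g)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|_1 .$$

## 3 EPK: The best rates of convergence

Define

$$\kappa=\kappa(s,r)=\begin{cases}\min\{2s+3,\ s+2+2/r\},&1\le r\le2,\\[2pt] 2s/r+(1+1/r)(1+2/r),&2\le r\le\infty.\end{cases} \tag{3}$$

Both expressions equal $s+3$ at $r=2$.

**Theorem 3.1** *Assume A1–A3 and let $1\le r\le\infty$. For all $n\ge1$,*

$$c\,n^{-s/\kappa}\le\inf_{g\in\mathcal G_r}R_n(g)\le C\,n^{-s/\kappa}.$$

*For $r=1$, the upper bound is attained by a risk averse family, depending on $n$, in which each utility is piecewise linear with one kink.*

Three cases are displayed below.

| Class | Best rate | Faster than $n^{-s/(2s+1)}$ | Faster than $n^{-1/2}$ |
|---|---|---|---|
| Risk averse, or $\mathcal G_1$ | $n^{-s/\min(2s+3,\,s+4)}$ | $s>3$ | $s>4$ |
| $\mathcal G_2$ | $n^{-s/(s+3)}$ | $s>2$ | $s>3$ |
| $\mathcal G_\infty$ | $n^{-s}$ | $s>0$ | $s>1/2$ |

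Individual kinks are not enough for these gains. The roughness has to survive averaging over the types.

**Theorem 3.2** *Assume A1–A3, and suppose that $\bar k(u)=\int k(u,\xi)\,d\xi$ is Lipschitz. Then $R_n(g)\ge cn^{-s/(2s+2)}$. If also $g\in\mathcal G_2$, then $R_n(g)\ge cn^{-s/(2s+3)}$. Here $c$ depends on the Lipschitz constant as well.*

Theorem 3.2 and the lower bound in Theorem 3.1 are proved in Appendix A. For the upper bound, divide the types into $N$ consecutive bins $B_1,\dots,B_N$ of equal length. Let $m=m(f)$ be the vector of masses $m_j=\int_{B_j}f$. A tilde, hat or star on a quantity refers to the density carrying the same mark. It is enough to estimate $m$.

**Lemma 3.3** *If $f,\tilde f\in\mathcal F$ and $N\ge\lceil s\rceil$, then $\|f-\tilde f\|_1\le C(|m-\tilde m|_1+N^{-s})$.*

*Proof.* Cover $[0,1]$ by windows of $\lceil s\rceil$ consecutive bins, using each bin at most twice. On a window, $f-\tilde f$ is within $CN^{-s}$ of a polynomial $\Pi$ of degree less than $\lceil s\rceil$. Such a polynomial vanishes if it integrates to zero on every bin of the window, since it then has $\lceil s\rceil$ roots. By equivalence of norms and scaling, $\int|\Pi|\le C\sum_j|\int_{B_j}\Pi|$ on the window. Replace $\Pi$ by $f-\tilde f$, at a cost of $CN^{-s-1}$, and sum over the windows. □

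### 3.1 Switching at rounded utility levels

Let $1\le r\le2$, $0<A\le1/8$, $\ell=1/(8N)$ and $u_j=1/4+j\ell$ for $j=1,\dots,N$. Put $h=AN^{-1/r}$ and

$$k(u,\xi)=1+A\,\mathbf 1(u\ge u_j)+b(u),\qquad \xi\in B_j. \tag{4}$$

Here $b=0$ if $r=1$, and $b(u)=4h\sum_j(-1)^{j-1}\mathbf 1(u\ge u_j)$ if $r>1$. Since $V_r(b)\le4A$, the family belongs to $\mathcal G_r$. For $r=1$ it is risk averse, and each investor switches once between two linear utilities.

Write $F_j=m_1+\dots+m_j$. The weight $w_f$ is a step function. It starts at $v_0=1$ and jumps at $x_j=\psi_f(u_j)$ to the value $v_j$, where

$$v_j=1+b(u_j)+AF_j,\qquad x_j=u_1+\ell\,(v_1+\dots+v_{j-1}). \tag{5}$$

As $1/4<x_1$ and $x_N\le3/4$, all $N+1$ steps have length at least $\ell$. By A3, every jump has absolute size between $h/2$ and $6h$.

**Lemma 3.4** *For $f,\tilde f\in\mathcal F$, let $\eta=\|w_f-w_{\tilde f}\|_2$, $d=\max_j|v_j-\tilde v_j|$ and $S=\sum_j|x_j-\tilde x_j|$.*

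*(a) If $\max_j|x_j-\tilde x_j|\le\ell/4$, then $\eta^2\le2d^2+72h^2S$.*

*(b) If $\eta\le\ell/8$, then $|m-\tilde m|_1\le8N\eta/A$.*

*(c) If $\eta\le\ell/8$ and $\eta\sqrt N\le h/16$, then $|m-\tilde m|_1\le512A^{-3}N^{1+2/r}\eta^2$.*

*Proof.* Under the hypothesis of (a), the gaps between $x_j$ and $\tilde x_j$ are disjoint. On the $j$th gap, $|w_f-w_{\tilde f}|$ is within $d$ of $|v_j-v_{j-1}|$. The rest of $[0,1]$ consists of $N+1$ intervals of length at least $\ell/2$, on which the difference takes the values $v_j-\tilde v_j$. This gives (a), and also

$$\sum_j(v_j-\tilde v_j)^2\le16N\eta^2. \tag{6}$$

Now suppose $\eta\le\ell/8$. Since $U_f'=1/w_f$ almost everywhere, $|U_f-U_{\tilde f}|\le\eta$ on $[0,1]$. Since $U_f(x_j)=U_{\tilde f}(\tilde x_j)$, it follows that $|x_j-\tilde x_j|\le2\eta\le\ell/4$. Thus (6) holds. By (5),

$$A|m-\tilde m|_1\le2\sum_{j=1}^N|v_j-\tilde v_j|, \tag{7}$$

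and (b) follows from the Cauchy–Schwarz inequality.

In (c), inequality (6) gives $d\le h/4$. Hence $|w_f-w_{\tilde f}|\ge h/4$ on the gaps, and $S\le16\eta^2/h^2$. We have $v_j=(x_{j+1}-x_j)/\ell$ for $1\le j<N$, and $v_N=\tilde v_N$. So the sum in (7) is at most $2S/\ell=16NS$, which proves (c). □

Part (b) recovers the masses from the heights of the steps, and part (c) from their positions. The bound in (c) is quadratic in $\eta$, and this is the source of the fast rate.

**Proposition 3.5** *Assume A1 and A3, and let $1\le r\le2$. There is $N_0=N_0(s,L,Q,r)$ such that the family (4) satisfies $R_n(g)\le CA^{-3}N^{-s}$ whenever $N\ge N_0$, $N^{-s/4}\le A\le1/8$ and $n\ge N^\kappa$.*

*Proof.* We first construct a finite set that approximates both heights and positions. Assign to each $f$ a nearest element $f^0$ of an $N^{-s}$-net in the supremum norm. Put

$$y_j=N^{s+1}(F_j-F_j^0),\qquad z_j=\sum_{i<j}(y_i-\lfloor y_i\rfloor).$$

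Both sequences start from $0$ at $j=0$ and have increments bounded by 1. Hence the label $(f^0,(\lfloor y_j\rfloor)_j,(\lfloor z_j\rfloor)_j)$ takes at most $e^{CN}$ values. Let $\mathcal N\subset\mathcal F$ contain one density for each label that occurs.

If $f^*\in\mathcal N$ has the label of $f$, then $|F_j-F_j^*|$ and $|\sum_{i<j}(F_i-F_i^*)|$ are at most $N^{-s-1}$. By (5), $|v_j-v_j^*|\le AN^{-s-1}$ and $|x_j-x_j^*|\le A\ell N^{-s-1}$. Lemma 3.4(a) and (2) give

$$\|\rho^*-\rho_f\|_q^2\le C(N^{-2s-2}+N^{-s-1-2/r})\le CN^{1-\kappa}. \tag{8}$$

We use least squares on $\mathcal N$, cf. Birgé and Massart (1998). Let $\hat f$ minimize $\int\tilde\rho^{\,2}q-2P_n\tilde\rho$ over $\tilde f\in\mathcal N$, where $P_n$ is the empirical measure. Then

$$\|\hat\rho-\rho_f\|_q^2\le\|\rho^*-\rho_f\|_q^2+2(P_n-P_f)(\hat\rho-\rho^*).$$

Each function $\tilde\rho-\rho^*$ is bounded by 2 and has variance at most $2\|\tilde\rho-\rho^*\|_q^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-N}$,

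$$(P_n-P_f)(\tilde\rho-\rho^*)\le C\big\{\|\tilde\rho-\rho^*\|_q\sqrt{N/n}+N/n\big\}\quad\text{for all }\tilde f\in\mathcal N.$$

On this event, (8) and $n\ge N^\kappa$ yield $\|\hat\rho-\rho_f\|_q^2\le CN^{1-\kappa}$.

All the weights equal 1 on $[0,1/4]$, so $|1/\hat Z-1/Z_f|\le C\|\hat\rho-\rho_f\|_q$. Therefore $\eta=\|w_{\hat f}-w_f\|_2$ also satisfies $\eta^2\le CN^{1-\kappa}$. Since $\kappa>3$, we have $\eta\le\ell/8$ for large $N$.

If $\kappa=2s+3$, Lemma 3.4(b) gives $|\hat m-m|_1\le CA^{-1}N^{-s}$. Otherwise $\kappa=s+2+2/r$, and $\eta\sqrt N\le CN^{-s/2-1/r}\le h/16$ for large $N$. Then Lemma 3.4(c) gives $|\hat m-m|_1\le CA^{-3}N^{-s}$. Apply Lemma 3.3, and note that the loss is at most 2 off the event. □

Taking $A=1/8$ and $N=\lfloor n^{1/\kappa}\rfloor$ proves the upper bound in Theorem 3.1 for $r\le2$. Small values of $n$ are absorbed in the constant.

For $r=1$, this family is obtained from $k(u,\xi)=1+\frac18\mathbf 1(u\ge\frac14+\frac\xi8)$ by rounding each switching level up to a grid. By Theorem 3.2, the unrounded family cannot be demixed faster than $n^{-s/(2s+3)}$. Rounding makes the types in a bin indistinguishable, yet for $s>1$ it improves the rate to $n^{-s/(s+4)}$.

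### 3.2 Oscillating marginal utilities

We now prove the upper bound in Theorem 3.1 for $2<r\le\infty$. The jumps are replaced by waves whose phases depend on $f$.

**The family.** Write $\beta=1/r$. Let $K=C_0N$, with an integer $C_0\geq1$ chosen below, and put

$$\ell=\frac1{6K},\qquad A=\frac{K^{-\beta}}8,\qquad T=\Big\lceil\frac{N^{s+1/2}}{\pi A}\Big\rceil,\qquad \alpha=\frac{(KT)^{-\beta}}8,\qquad\lambda=\pi AT.$$

Then $N^{s+1/2}\le\lambda\le2N^{s+1/2}$, and $\alpha^2\ge cN^{-2\beta(s+3/2+\beta)}=cN^{1-\kappa}$.

Let $W(y)=3/2+\alpha\cos(\pi Ty/\ell)$, and let $\Gamma$ solve $\Gamma'=W(\Gamma)$ with $\Gamma(0)=0$. Define $\tau\le3\ell$ by $\Gamma(\tau)=3\ell$. Let $\zeta$ be a $K\times N$ matrix with entries in $[-1,1]$ and rows $\zeta_i$.

Starting at $u=0$, lay down $K$ consecutive blocks. Each has three parts, of lengths $\ell$, $\tau$ and $\ell$. For $\xi\in B_j$, let $k(u,\xi)$ on the three parts of block $i$ be

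$$\tfrac32+A\zeta_{ij},\qquad \Gamma'(u-a_i),\qquad\tfrac32-A\zeta_{ij},$$

where $a_i$ is the left end of the middle part. The blocks have total length at most $5/6$. After them put $k=3/2$.

The function $k(\cdot,\xi)-3/2$ is the sum of its restrictions to the outer parts and to the middle parts. The first has $V_\infty\le2A$ and $V_1\le4KA$. The second has $V_\infty\le2\alpha$ and $V_1\le8KT\alpha$. Since $V_r\le V_\infty^{1-\beta}V_1^\beta$ and $\beta\le1/2$, each has $V_r\le1/2$. Thus $g\in\mathcal G_r$.

Across a block, $\psi_f$ increases by $6\ell$, whatever $f$ is. Across the first part of block $i$ it increases by $3\ell/2+A\ell\,\zeta_i^{\mathsf T}m$, and the last term is at most $\ell/8$ in absolute value. Put $z_i=6\ell(i-1)$. The fixed price interval $O_i=[z_i+2\ell,z_i+4\ell]$ therefore lies in the image of the middle part, and

$$w_f(x)=\tfrac32+\alpha\cos\{\varphi_i(x)-\lambda\zeta_i^{\mathsf T}m\},\qquad x\in O_i, \tag{9}$$

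where $\varphi_i(x)=\pi T(x-z_i-3\ell/2)/\ell$. The interval $O_i$ contains exactly $T$ periods.

**The choice of $\zeta$.** Define

$$D(f,\tilde f)^2=\frac2K\sum_{i=1}^K\big[1-\cos\{\lambda\zeta_i^{\mathsf T}(m-\tilde m)\}\big].$$

This is the mean squared chordal distance between the phases. So $D$ is a pseudometric, and $D(f,\tilde f)\le K^{-1/2}\|\zeta\|\lambda|m-\tilde m|_2$, where $\|\zeta\|$ is the operator norm.

Draw the entries of $\zeta$ independently and uniformly from $[-1,1]$. As $K\ge N$, we have $\|\zeta\|\le C_1\sqrt K$ with probability at least $3/4$, for an absolute constant $C_1\ge1$ (Vershynin, 2018, Theorem 4.4.5).

Next, $(\sin t/t)^2\le(1+t^2/3)^{-1}$. This is clear for $t^2\ge3/2$, and it follows from $\sin^{-2}t\ge t^{-2}+1/3$ for $0<|t|<\pi$. Hence for $y\in\mathbb R^N$ with $|y|_2\ge3$,

$$\mathrm E\cos(\zeta_i^{\mathsf T}y)=\prod_j\frac{\sin y_j}{y_j}\le(1+|y|_2^2/3)^{-1/2}\le\tfrac12 .$$

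By Hoeffding's inequality, a fixed pair with $\lambda|m-\tilde m|_2\ge3$ has $D^2\ge1/2$, except with probability at most $e^{-K/32}$.

Let $\mathcal N\subset\mathcal F$ be a net of radius $N^{-s}/(20C_1)$ in the supremum norm, with at most $e^{C_2N}$ elements. If $C_0$ is large enough, a union bound provides a matrix with $\|\zeta\|\le C_1\sqrt K$ such that

$$\tilde f,f^*\in\mathcal N,\quad\lambda|\tilde m-m^*|_2\ge3\quad\Longrightarrow\quad D(\tilde f,f^*)^2\ge\tfrac12. \tag{10}$$

Fix this matrix.

**The estimator.** Let $\hat f$ maximize over $\mathcal N$ the statistic

$$\Phi(\tilde f)=\frac1n\sum_{l=1}^n\sum_{i=1}^K\frac{\mathbf 1(X_l\in O_i)}{q(X_l)}\cos\{\varphi_i(X_l)-\lambda\zeta_i^{\mathsf T}\tilde m\}.$$

It is an average of $n$ independent terms bounded by $Q$. By (9),

$$\mathrm E_f\Phi(\tilde f)=\frac{\alpha}{6Z_f}\big\{1-\tfrac12D(f,\tilde f)^2\big\}.$$

Let $f^*\in\mathcal N$ be nearest to $f$. Since $|m-m^*|_2\le N^{-1/2}\|f-f^*\|_\infty$, we have $\lambda|m-m^*|_2\le1$ and $D(f,f^*)\le0.1$. If $\tilde f\in\mathcal N$ and $\lambda|\tilde m-m^*|_2\ge3$, then (10) gives $D(f,\tilde f)\ge0.6$. Thus $\mathrm E_f\{\Phi(f^*)-\Phi(\tilde f)\}\ge\alpha/70$.

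By Hoeffding's inequality, the probability that any such $\tilde f$ is selected is at most $\exp(C_2N-cnN^{1-\kappa})$. This is at most $e^{-N}$ if $N=\lfloor c'n^{1/\kappa}\rfloor$ with a small constant $c'>0$. Off this event, $|\hat m-m|_1\le4\sqrt N/\lambda\le4N^{-s}$. Lemma 3.3 now gives $R_n(g)\le Cn^{-s/\kappa}$. □

### 3.3 One market for all sample sizes

The families above are tuned to $n$. For risk averse investors this tuning is worth at most a logarithmic factor.

**Theorem 3.6** *Assume A1–A3.*

*(i) There is a risk averse family $g$, not depending on $n,s,L$ or $q$, such that for all $n\ge2$,*

$$R_n(g)\le C\,n^{-s/\min(2s+3,\,s+4)}(\log n)^8 .$$

*(ii) If $s>1$, then $n^{s/(s+4)}R_n(g)\to\infty$ for every fixed $g\in\mathcal G_1$.*

*Proof.* Part (ii) is proved in Appendix A. For (i) we place scaled copies of (4), with $r=1$, side by side. Copy $i\ge1$ uses $N_i=2^i$ and $A_i=1/(8i^2)$, with its own bins $B_j$ and levels $u_j$. Extend it to $0\le u<2$ by adding a mirrored kink:

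$$k_i(u,\xi)=1+A_i\mathbf 1(u\ge u_j)+A_i\mathbf 1(u\ge2-u_j),\qquad\xi\in B_j.$$

Its final value $1+2A_i$ and its integral $2+2A_i$ do not depend on $\xi$.

Put $t_1=0$, $t_{i+1}=t_i+2A_i$, $\gamma_1=1$ and $\gamma_{i+1}=\gamma_i(1+2A_i)$. Define

$$k(t_i+A_iu,\xi)=\gamma_ik_i(u,\xi),\qquad0\le u<2 .$$

We have $t_\infty=\pi^2/24<1/2$ and $\gamma_\infty<e^{1/2}<2$. Setting $k=\gamma_\infty$ on $[t_\infty,1]$ gives a risk averse family satisfying A2.

The number $y_i=g(t_i;\xi)$ does not depend on $\xi$. If $w_f^{(i)}$ is the weight of copy $i$, then

$$w_f(y_i+\gamma_iA_ix)=\gamma_iw_f^{(i)}(x),\qquad0\le x\le1.$$

Consider the observations in the known window $[y_i,y_i+\gamma_iA_i]\subset[0,1]$. Given their number, and after rescaling, they form an i.i.d. sample from the model (4). Its risk neutral density satisfies A1 with $Q^2$ in place of $Q$. The window has probability at least $A_i/(2Q)$.

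For large $n$, take the largest $i$ with $N_i^\kappa\le nA_i/(4Q)$, where $\kappa=\kappa(s,1)$. Then $i\asymp\log n$ and $N_i^\kappa\asymp n/(\log n)^2$. By Chernoff's bound, the window contains at least $N_i^\kappa$ observations, except with probability at most $\exp(-N_i^\kappa/4)$. Also $A_i\ge N_i^{-s/4}$ for large $n$. Proposition 3.5 gives

$$R_n(g)\le C(\log n)^6\{n/(\log n)^2\}^{-s/\kappa},$$

and (i) follows because $s<\kappa$. □

We have not determined the exact size of the loss for a fixed family. The families of this section were built to attain the limits, and the estimators search exponentially large sets; neither is proposed for use with market data.

## A Appendix: Proofs of the lower bounds

We perturb the uniform density in a way that keeps $\psi_f$ fixed at $M$ points, chosen according to the variation of $g$. Partitions of this kind go back to Birman and Solomjak (1967).

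**The partition.** Fix $g\in\mathcal G_r$ and an integer $M\ge2$. For $r<\infty$ let

$$\mu(t,t')=\sup\sum_l\int|k(t_{l+1},\xi)-k(t_l,\xi)|^r\,d\xi,$$

the supremum being over finite increasing sequences in $[t,t']$. For $r=\infty$ put $\mu=0$. The function $\mu$ is superadditive, and $\mu(0,1)\le1$.

Let $H:[0,1]\to[0,1]$ be nondecreasing. We take $H=0$ except in the proof of Theorem 3.6(ii). Put $\Omega(t)=t+\mu(0,t)+H(t)$, and for $0\le i\le M$ let $u_i=\inf\{t:\Omega(t)\ge3i/M\}$, with $\inf\emptyset=1$. Then $u_0=0$ and $u_M=1$. Let $I_i=(u_{i-1},u_i)$, ignoring empty intervals. For $t<t'$ in $I_i$,

$$(t'-t)+\mu(t,t')+\{H(t')-H(t)\}\le\Omega(t')-\Omega(t)\le3/M. \tag{11}$$

Write $r^*=\max(r,2)$. For the same $t,t'$,

$$\|k(t,\cdot)-k(t',\cdot)\|_2^2\le3M^{-2/r^*}. \tag{12}$$

For $r\le2$ this follows from (11) because the difference is bounded by 1. For $2<r<\infty$ it follows from Jensen's inequality, and for $r=\infty$ it is trivial.

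**The prior.** Fix a smooth function $\phi\ne0$ supported in $(0,1)$, with $|\phi|\le1$ and $\int\phi=0$. Put $\phi_j(\xi)=\phi(2M\xi-j+1)$ and

$$f_\theta=1+a\sum_{j=1}^{2M}\theta_j\phi_j,\qquad a=c_0M^{-s}.$$

For a small constant $c_0$, we have $f_\theta\in\mathcal F$ for all $\theta$ in the cube $\mathcal C=[-3,3]^{2M}$. We index quantities by $\theta$ in place of $f_\theta$. Thus $\psi_0'=\bar k$, and $\Delta=\psi_\theta-\psi_0$ is linear in $\theta$.

The solutions of $\Delta(u_1)=\dots=\Delta(u_M)=0$ contain a subspace of dimension $M$. Let $\gamma$ be the standard Gaussian measure on this subspace. The prior $\Lambda$ is $\gamma$ conditioned on $\mathcal C$, and $\mathrm E$ now denotes expectation under $\Lambda$.

We use the inequality of Khatri (1967) and Šidák (1967): a centered Gaussian measure satisfies $\gamma(\mathcal K\cap\mathcal S)\ge\gamma(\mathcal K)\gamma(\mathcal S)$ for every closed symmetric convex set $\mathcal K$ and every slab $\mathcal S=\{|v^{\mathsf T}\theta|\le t\}$. The coordinates have variance at most 1 under $\gamma$, so repeated use gives $\gamma(\mathcal C)\ge0.997^{2M}\ge e^{-M/100}$. Taking $\mathcal K=\mathcal C$ shows that conditioning reduces the tails of $|v^{\mathsf T}\theta|$. Hence

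$$\mathrm E(v^{\mathsf T}\theta)^2\le|v|_2^2\quad\text{for all }v. \tag{13}$$

**Fano's argument.** For every $y$ we have $\int e^{-4|\theta-y|_2^2}\,d\gamma\le3^{-M}$. For $\theta,y\in\mathcal C$ we have $|\theta-y|_2^2\le6|\theta-y|_1$. By Markov's inequality,

$$\Lambda(|\theta-y|_1\le M/300)\le e^{M/100}e^{4M/50}3^{-M}\le e^{-M},\qquad y\in\mathcal C.$$

Moreover, $\|f_\theta-f_y\|_1=a\|\phi\|_1|\theta-y|_1/(2M)$. So every $L_1$ ball of radius $\delta=a\|\phi\|_1/1200$, whatever its center, has prior mass at most $e^{-M}$.

For any estimator, the event $\{\|\hat f-f_\theta\|_1\le\delta\}$ therefore has probability at most $e^{-M}$ when the data are drawn from $p_0$ independently of $\theta$. Let $\varpi$ be its probability when the data are drawn from $p_\theta$. The data processing inequality for the Kullback–Leibler divergence gives $\varpi M-\log2\le n\,\mathrm E\,\mathrm{KL}(p_\theta,p_0)$. If the right side is at most $M/8$, then $\varpi<1/2$. We conclude that

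$$n\,\mathrm E\,\mathrm{KL}(p_\theta,p_0)\le M/8\quad\Longrightarrow\quad R_n(g)\ge\delta/2=cM^{-s}. \tag{14}$$

**Heights and positions.** Decompose

$$w_\theta-w_0=\Delta'\circ U_\theta+Y,\qquad Y=\bar k\circ U_\theta-\bar k\circ U_0 .$$

Let $k_i(\xi)$ now denote the average of $k(\cdot,\xi)$ over $I_i$. Since $\Delta'$ integrates to zero on $I_i$, for $u\in I_i$,

$$\Delta'(u)=a\sum_j\theta_j\int\{k(u,\xi)-k_i(\xi)\}\phi_j(\xi)\,d\xi .$$

The $\phi_j$ have disjoint supports, and $\|\phi_j\|_2^2\le1/(2M)$. By (12) and (13),

$$\mathrm E\,\Delta'(u)^2\le C\sigma^2,\qquad \sigma=M^{-s-1/2-1/r^*}. \tag{15}$$

Bound the divergence by the $\chi^2$ distance, which is at most $2\|\rho_\theta-\rho_0\|_q^2$. Then (2), (15) and a change of variables give

$$\mathrm E\,\mathrm{KL}(p_\theta,p_0)\le C\Big(\sigma^2+\mathrm E\int_0^1Y^2\Big). \tag{16}$$

Put $D_i=\int_{I_i}|\Delta'|$. By (15), $\mathrm E D_i^2\le C\sigma^2|I_i|^2$. Both $\psi_\theta$ and $\psi_0$ map $I_i$ onto the same interval $J_i$. For $x\in J_i$, both $U_\theta(x)$ and $U_0(x)$ thus lie in $I_i$. Since $\psi_0'\ge1$,

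$$|U_\theta(x)-U_0(x)|\le|\psi_0\{U_\theta(x)\}-x|=|\Delta\{U_\theta(x)\}|\le D_i. \tag{17}$$

**Proof of the lower bound in Theorem 3.1.** First let $r<\infty$. If $D_i=0$, then $Y=0$ on $J_i$. Otherwise cut $I_i$ into consecutive pieces of length $D_i$, the last possibly shorter. By (17), $|Y(x)|$ is at most the oscillation of $\bar k$ on the union of the piece containing $U_0(x)$ and its neighbors.

These unions form three collections of disjoint intervals. By Jensen's inequality and (11), the $r$th powers of the oscillations sum to at most $3/M$ in each collection. As $\psi_0'\le2$, we get $\int_{J_i}|Y|^r\le18D_i/M$. Summing over $i$, and using (11) once more,

$$\mathrm E\int_0^1|Y|^r\le C\sigma/M,\qquad|Y|\le(3/M)^{1/r}. \tag{18}$$

For $r\le2$, (18) gives $\mathrm E\int_0^1 Y^2\le C\sigma M^{-2/r}=CM^{-s-1-2/r}$. For $2<r<\infty$, Jensen's inequality gives $\mathrm E\int_0^1Y^2\le C(\sigma/M)^{2/r}=CM^{1-\kappa}$. For $r=\infty$ we have simply $Y^2\le1=M^{1-\kappa}$.

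In all cases $\kappa\le2s+2+2/r^*$, so $\sigma^2\le M^{1-\kappa}$. Hence the right side of (16) is at most $CM^{1-\kappa}$, with $C$ independent of $g$. Apply (14) with $M=\max\{2,\lceil(8Cn)^{1/\kappa}\rceil\}$. □

**Proof of Theorem 3.2.** If $\bar k$ is Lipschitz, (17) gives $\mathrm E\int_0^1Y^2\le C\sigma^2$. By (16), we may apply (14) with $M$ of order $n^{1/(2s+2+2/r^*)}$. Take $r=\infty$ for the first claim and $r=2$ for the second. □

**Proof of Theorem 3.6(ii).** Here $r=1$ and $\sigma=M^{-s-1}$. Fix $\varepsilon\in(0,1)$; the constants below do not depend on it. The distributional derivative $\nu$ of $\bar k$ is a signed measure on $(0,1)$ of total variation at most 1.

Let $\nu_1$ be the absolutely continuous part of $\nu$, restricted to the set where its density is at most $2/\varepsilon$ in absolute value. The remainder $\nu_2=\nu-\nu_1$ is carried by a set of Lebesgue measure at most $\varepsilon/2$. Enclose that set in an open set $G$ with $|G|\le\varepsilon$, and construct the partition with $H(t)=|G\cap[0,t]|/\varepsilon$.

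For almost every $x$ we have $Y=Y_1+Y_2$, where $Y_l(x)$ is the oriented $\nu_l$-measure of the interval from $U_0(x)$ to $U_\theta(x)$. Since $|Y|\le3/M$ and $|Y|\le2\max(|Y_1|,|Y_2|)$,

$$Y^2\le4Y_1^2+6|Y_2|/M.$$

By (17), $\mathrm E\int Y_1^2\le C\sigma^2/\varepsilon^2$. A point $v$ lies between $U_0(x)$ and $U_\theta(x)$ only if $x$ lies between $\psi_0(v)$ and $\psi_\theta(v)$. Fubini's theorem therefore gives

$$\int|Y_2|\,dx\le\int|\Delta(v)|\,|\nu_2|(dv).$$

The function $\Delta$ vanishes at the partition points. For $v\in I_i$, we have $\mathrm E|\Delta(v)|\le C\sigma|I_i|\le C\sigma/M$. Fix $v\in G$. For large $M$, any $I_i$ containing $v$ lies in $G$, and then (11) gives $|I_i|\le3\varepsilon/M$. The reverse Fatou lemma yields

$$\limsup_{M\to\infty}\frac M\sigma\,\mathrm E\int|Y_2|\,dx\le C\varepsilon .$$

Since $s>1$, we have $\sigma^2=o(M^{-s-3})$. So the right side of (16) is at most $C\varepsilon M^{-s-3}$ for all large $M$. Applying (14) with $M=\lceil(8C\varepsilon n)^{1/(s+4)}\rceil$ gives

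$$\liminf_{n\to\infty}n^{s/(s+4)}R_n(g)\ge c\,\varepsilon^{-s/(s+4)}.$$

Let $\varepsilon\to0$. □
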